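# The Price of Rank-Faithfulness: Tight Bounds for Plackett–Luce Learners with Sleeping Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a learner can compete with the best ranking of $N$ sleeping experts if it must commit, in each round, to a Plackett–Luce (PL) model or a mixture of $m$ such models. For one model the optimal competitive ratio is exactly $N-1$, and a linear-time algorithm attains it. For all $N$ and $m$ the optimal ratio is $\Theta(1+N/\log(2m))$. Sublinear regret with a fixed number of components requires $2^N$ of them, up to polynomial factors. The general bound is equivalent to a tight theorem on one-sided multiplicative sparsification of random utility models.

## 1 From Rank-Faithful Sleeping Experts

There are $N\ge2$ experts. Round $t$ has a nonempty awake set $E_t\subseteq[N]$ and losses $\ell_{t,i}\in[0,1]$, revealed after the learner acts. A ranking $\sigma$ follows its highest awake expert $\sigma(E_t)$. The rank benchmark is
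$$L_T^\star=\min_{\sigma\in S_N}L_T(\sigma),\qquad L_T(\sigma)=\sum_{t=1}^T\ell_{t,\sigma(E_t)}.$$
Three lines of earlier work lead to our question.

### 1.1 Rank-Faithful Learning

Hedge over all $N!$ rankings has regret $O(\sqrt{TN\log N})$ (Kleinberg et al., 2010). Building on Bergam et al. (2022), Zhang (2025) proposes that a learner should instead be *rank-faithful*: it keeps one score vector and plays its softmax on the awake set. The motivation is that PL comparators define the same benchmark as rankings. That paper claims sublinear, variance-adaptive regret for such a learner, RIPLM. Remark 2 shows that the claim fails for $N\ge3$, which leaves the cost of faithfulness undetermined.

### 1.2 Ratios for a Single Ranking

The Level algorithm of Emamjomeh-Zadeh et al. (2021) has loss at most $NL_T^\star+O(N^2)$ for binary losses, even with bandit feedback. Alon et al. (2026) show that learning a ranking from counterexamples, $k$ of them false, takes $\Theta(N\log N+Nk)$ proposed rankings. Their $\Omega(Nk)$ bound uses a Condorcet cycle. These arguments give the order $N$ for a single ranking, but do not determine what mixing gains.

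### 1.3 Additive Approximation by Small Mixtures

A random utility model is a distribution over rankings. Chierichetti et al. (2021) show that $\widetilde\Theta(N)$ PL components are necessary and sufficient to approximate all its choice distributions to a small constant additive error. For binary prediction, Hanneke et al. (2021) obtain near-optimal regret with mixtures whose size grows with $T$. At a fixed size, additive approximation leaves an error linear in $T$, so it gives no competitive ratio.

### 1.4 Motivation and Results

We ask: *what is the best ratio for a faithful learner, and how much does each further score vector help?*

A *choice rule* $q$ assigns a distribution $q(\cdot\mid E)$ on $E$ to each nonempty $E\subseteq[N]$. A PL rule has $q(i\mid E)=w_i/\sum_{j\in E}w_j$ for positive weights $w$. A distribution $\mu$ over rankings defines the rule $\mu(i\mid E)=\Pr_{\sigma\sim\mu}[\sigma(E)=i]$. Inequalities between rules are coordinatewise.

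Let $\mathcal M_m$ be the closure of the set of mixtures of at most $m$ PL rules. It is compact and contains all mixtures of $m$ rankings. A learner is *$m$-faithful* if its rule $q_t\in\mathcal M_m$ is a function of $T$ and the rounds before $t$. Its loss is
$$\widehat L_T=\sum_{t=1}^T\langle q_t(\cdot\mid E_t),\ell_t\rangle .$$
It *attains ratio* $\alpha\ge1$ if $\widehat L_T\le\alpha L_T^\star+o(T)$ uniformly over sequences. Let $\alpha(N,m)$ be the infimum of the ratios attained by $m$-faithful learners, with no limit on computation. We prove the following.

- **One model.** $\alpha(N,1)=N-1$.
- **Any number of models.** For all $N\ge2$ and $m\ge1$,
$$\frac{N}{12\log_2(2m)}\ \le\ \alpha(N,m)\ \le\ \max\Big\{1,\frac{22N}{\log_2(2m)}\Big\}.$$
- **Constants.** In the *intermediate regime*, where $N\to\infty$, $\ln m/\ln N\to\infty$ and $\ln m/N\to0$,
$$\big(1/e-o(1)\big)\frac N{\ln m}\le\alpha(N,m)\le\big(\ln2+o(1)\big)\frac N{\ln m}.$$
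- **No regret.** The least $m$ with $\alpha(N,m)=1$ lies between $2^{N-3}/N^2$ and $N2^{N-1}$.

## 2 Windowed PL and Multiscale Levels

### 2.1 Algorithms

Both algorithms maintain heights $h_i$ and prefer experts of low height.

> **Algorithm 1: Windowed PL** (temperature $\tau>0$, window $B>0$)
>
> Start with $h=0$. In round $t$:
> 1. Play $p_t(i)\propto e^{-h_i/\tau}$ on $E_t$.
> 2. If $|E_t|\ge2$, add $\ell_{t,i}$ to $h_i$ simultaneously for all $i\in E_t$ with $h_i\le\min_{j\in E_t}h_j+B$.

The second algorithm uses a weighted version of Level. For $y\in[1,\infty)^N$, $\mathrm{Level}(y)$ starts with $h=0$ and ranks the experts by increasing height, breaking ties in a fixed order. It follows the first awake expert $i$ and adds $\ell_{t,i}/y_i$ to $h_i$.

> **Algorithm 2: Multiscale Levels** (integer $1\le b\le N$)
>
> 1. Partition $[N]$ into $b$ blocks of size at most $\lceil N/b\rceil$. Let $\mathcal Y$ consist of the vectors equal to $1+n_k$ on block $k$, where the $n_k$ are nonnegative integers with $\sum_kn_k\le b$.
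> 2. Put $J=b^2$, $Q=\lceil T^{1/J}\rceil$ and $T'=Q^J$. For $0\le j\le J$, divide $[T']$ into $Q^j$ equal intervals, said to have depth $j$.
> 3. On every interval of depth $j<J$, run a fresh copy of $\mathrm{Level}(y)$ for each $y\in\mathcal Y$. Mix these copies with a fresh copy of Hedge.
> 4. Mix the $J$ resulting learners with one further copy of Hedge.

**Implementation Notes.** A round takes $O(|E_t|)$ arithmetic operations in Algorithm 1 and $O(8^bN)$ in Algorithm 2. Hedge on $K$ experts and $n$ rounds is tuned to have regret at most $\sqrt{(n/2)\ln K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

### 2.2 Explicit Loss Bounds

**Theorem 1 (One PL model).** *With $\tau=N^{-1}\sqrt{T/\ln(NT)}$ and $B=\tau\ln(NT)$, Algorithm 1 satisfies*
$$\widehat L_T\le(N-1)L_T^\star+2N\sqrt{T\ln(NT)}+N^2 .$$

*Proof sketch.* The window keeps every height below $L_T^\star+o(T)$. The learner's loss is charged to a smoothed sum of the $N-1$ smallest heights. See A.1.

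**Theorem 2 (Mixtures).** *The following bounds hold using only mixtures of rankings.*

*(a) Algorithm 2 is $8^b$-faithful and satisfies $\widehat L_T\le\frac{6N}{b}L_T^\star+O_{N,b}\big(T^{1-1/(2b^2)}\big)$.*

*(b) We have $\alpha(N,m)\le\max\{1,22N/\log_2(2m)\}$. Also $\alpha(N,m)=1$ for $m\ge N2^{N-1}$.*

*(c) In the intermediate regime, $\alpha(N,m)\le(\ln2+o(1))N/\ln m$.*

*Proof sketch.* The heights in $\mathrm{Level}(y)$ are controlled by subsequences of rounds along which the comparator moves down its ranking. Such a subsequence changes expert fewer than $N$ times. At some depth, the distribution of the comparator's loss over blocks changes little on average from an interval to its children. Matching $y$ to that distribution saves a factor of order $b$. Part (c) merges random rankings while avoiding choices of tiny probability. See A.2–A.5.

The next lemma, an argument in the style of Blackwell (1956), turns the online problem into a static one. Write
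$$\mathrm{VAR}_T^{\max}=\sum_{t=1}^T\max_{u\in\Delta(E_t)}\mathrm{Var}_{i\sim u}(\ell_{t,i}).$$

**Lemma 1 (Domination).** *Let $\mathcal Q$ be a nonempty compact set of rules and let $\alpha\ge1$. Exactly one of the following cases occurs.*

*(i) For every $\mu\in\Delta(S_N)$, some $q\in\mathcal Q$ has $q\le\alpha\mu$. In this case, a learner playing in $\mathcal Q$ guarantees*
$$\widehat L_T\le\alpha\Big(L_T^\star+2\sqrt{\mathrm{VAR}_T^{\max}\ln N!}+\tfrac43\ln N!+2\Big).\tag{1}$$

*(ii) There are $\mu$ and $\gamma>0$ with $\max_{E,\,i\in E}[q(i\mid E)-\alpha\mu(i\mid E)]\ge\gamma$ for all $q\in\mathcal Q$. In this case, for every $T$, every learner playing in $\mathcal Q$ has $\widehat L_T\ge\alpha L_T^\star+\gamma T$ on some sequence with binary losses.*

*Proof.* The dichotomy follows from compactness.

In case (i), run AdaHedge over the rankings. With $K$ experts and losses in $[0,1]$, its regret is at most $2\sqrt{V\ln K}+\frac43\ln K+2$, where $V$ is the cumulative loss variance under its weights (de Rooij et al., 2014, Theorem 6). Here $K=N!$ and $V\le\mathrm{VAR}_T^{\max}$. When its weights are $\mu_t$, play a rule $q_t\le\alpha\mu_t$. Since losses are nonnegative, (1) follows.

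In case (ii), take a maximizing pair $(i,E)$ for $q_t$. Wake $E$, give loss $1$ to $i$, and give loss $0$ to the others. Summing over rounds gives $\widehat L_T\ge\alpha\,\mathbb E_{\sigma\sim\mu}L_T(\sigma)+\gamma T$. ∎

**Corollary 1 (Variance adaptivity at the optimal ratio).** *Some $m$-faithful learner satisfies (1) with $\alpha=\alpha(N,m)$.*

*Proof.* Case (i) holds for $\mathcal M_m$ at every $\alpha>\alpha(N,m)$. By compactness it also holds in the limit. ∎

This learner is not computationally efficient.

**Corollary 2 (Sparsifying random utility models).** *For every $\mu\in\Delta(S_N)$ and $m\ge1$, there is a list of $m$ rankings whose uniform mixture $q$ satisfies*
$$q\le\max\{2,\,44N/\log_2(2m)\}\,\mu .$$

*Proof.* Apply Theorem 2(b) and Lemma 1 to the compact set of mixtures of $m$ rankings. This gives half the stated factor, with some weights $\lambda_1,\dots,\lambda_m$. Take $\lfloor2m\lambda_a\rfloor$ copies of ranking $a$. There are at least $m$ copies in total, and keeping any $m$ of them at most doubles each weight. ∎

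Together with Theorem 3, this shows that selecting a ranking with $r$ fair bits per round has optimal ratio $\Theta(1+N/(r+1))$.

**Remark 1 (On the definition).** Taking the closure is harmless, since approximating each $q_t$ within $1/(NT)$ changes the total loss by at most $1$. Commitment before seeing $E_t$ is essential, since every positive distribution on a known set is a softmax. If $q_t$ is itself random, the lower bounds hold against an adversary who sees it. Randomness hidden from the adversary must be counted as part of the mixture.

## 3 Minimax Lower Bound

**Theorem 3 (Lower bounds for faithful learners).**

*(a) We have $\alpha(N,1)\ge N-1$.*

*(b) Suppose $\alpha=N/(12\log_2(2m))\ge1$. For every $T$ and every $m$-faithful learner, some sequence with binary losses gives*
$$\widehat L_T\ge\alpha L_T^\star+\frac{T}{200Nm}.$$

*(c) If $\alpha(N,m)=1$, then $m\ge2^{N-3}/N^2$.*

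*(d) In the intermediate regime, $\alpha(N,m)\ge(1/e-o(1))N/\ln m$.*

*Proof sketch.* Part (a) uses a Condorcet cycle with one comparison that is never reversed. For the other parts, place a random $k$-subset of the experts above a cycle, followed by a sentinel and the remaining experts. A PL component that puts many of these experts above the sentinel is wasteful on pairs. A component that puts few there makes a choice of exponentially small probability, so its mixture weight must be tiny. Appendix B gives the full proof.

**Remark 2 (Consequence for RIPLM).** Against any $1$-faithful softmax learner, wake a highest-scoring expert $i$ and its predecessor modulo $N$. Give loss $1$ to $i$ and $0$ to the predecessor. The learner loses at least $1/2$, while exactly one of the $N$ cyclic rankings loses. The regret is therefore at least $(1/2-1/N)T$.

RIPLM is such a learner whenever its step sizes depend only on $T$ and the past. With a uniform prior, Theorem 1 of Zhang (2025) would give $o(T)$ regret uniformly over PL comparators, and hence against their limits, the rankings. That theorem therefore fails for $N\ge3$.

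## 4 Conclusion

One PL model costs a factor of exactly $N-1$ against the rank benchmark. Mixing $m$ models reduces this by a factor of order $\log m$, until the ratio becomes constant. Variance adaptivity costs nothing further in the ratio.

Three questions remain: (i) the constant between $1/e$ and $\ln2$, a gap that also appears for list-decoding superimposed codes (D'yachkov et al., 2014); (ii) the dependence on $m$ when awake sets have bounded size; and (iii) whether the running time of Algorithm 2 is compatible with the additive term in (1).

## Appendix A: Full Proofs of Theorems 1 and 2

In A.1–A.3, relabel the experts so that a best ranking is $(1,\dots,N)$. Its choice in round $t$ is $c_t=\min E_t$.

### A.1 Proof of Theorem 1

A round with one awake expert changes no height and costs the learner and every ranking the same. Since $N-1\ge1$, we may discard such rounds.

**Heights.** Consider $G=\max_i\{h_i-(i-1)(B+1)\}$, which starts at zero. In round $t$, the term for $c_t$ increases by at most $\ell_{t,c_t}$. Any other updated expert has $i>c_t$ and
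$$h_i^{\rm new}\le h_{c_t}^{\rm old}+B+1,$$
so its new term is at most the old term for $c_t$. Thus $G$ increases by at most $\ell_{t,c_t}$, and at the end
$$\max_ih_i\le L_T^\star+(N-1)(B+1).\tag{2}$$

**Potential.** With all sums over $[N]$, define
$$\Phi(h)=\sum_ih_i-\tau\ln\sum_ie^{h_i/\tau},\qquad v_i=\frac{e^{h_i/\tau}}{\sum_je^{h_j/\tau}}.$$
For $i\in E_t$, choose another $j\in E_t$. Then
$$p_t(i)\le\frac{1/v_i}{1/v_i+1/v_j}=1-\frac{v_i}{v_i+v_j}\le1-v_i .$$
Let $\Delta_i\in[0,1]$ be the increment of $h_i$. By Hoeffding's lemma,
$$\Phi(h+\Delta)-\Phi(h)\ge\sum_i(1-v_i)\Delta_i-\frac1{8\tau}\ge\langle p_t,\ell_t\rangle-Ne^{-B/\tau}-\frac1{8\tau}.$$
The last step uses $p_t(i)\le e^{-B/\tau}$ for awake experts outside the window.

We have $\Phi(0)=-\tau\ln N$ and $\Phi(h)\le\sum_ih_i-\max_ih_i\le(N-1)\max_ih_i$. Summing over rounds and applying (2) gives
$$\widehat L_T\le(N-1)L_T^\star+(N-1)^2(B+1)+\tau\ln N+\frac T{8\tau}+NTe^{-B/\tau}.$$
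Substituting $\tau$ and $B$ proves the theorem. ∎

### A.2 Heights are bounded by chains

A *chain* is a set of rounds along which $c_t$ is nondecreasing. Let $W_y(I)$ be the maximum of $\sum_{t\in C}\ell_{t,c_t}/y_{c_t}$ over chains $C$ in an interval $I$.

**Lemma 2 (Chain bound).** *A fresh copy of $\mathrm{Level}(y)$ has loss at most $\big(\sum_iy_i\big)\big(W_y(I)+N-1\big)$ on $I$.*

*Proof.* Let $W_i(t)$ be the same maximum, restricted to rounds $s\le t$ with $c_s\le i$. We show by induction that after round $t$,
$$h_i(t)\le W_i(t)+i-1 .$$
Only the chosen expert $i$ changes height. If $i=c_t$, append $t$ to a chain attaining $W_i(t-1)$. Otherwise $i>c_t$, and
$$h_i(t)\le h_{c_t}(t-1)+1\le W_{c_t}(t-1)+c_t\le W_i(t)+i-1 .$$
The total loss equals $\sum_iy_ih_i$ at the end of $I$, which gives the bound. ∎

### A.3 Finding a good depth

Pad the sequence to length $T'$ with zero-loss rounds. We choose the depth by a martingale argument of the kind used in selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

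**Lemma 3 (Short chains at some depth).** *There are a depth $j<J$ and vectors $y(I)\in\mathcal Y$ such that*
$$\sum_{I\text{ of depth }j}W_{y(I)}(I)\le\frac{2L_T^\star}{b}+\frac{NT'}Q .$$

*Proof.* Put $L(I)=\sum_{t\in I}\ell_{t,c_t}$. Intervals with $L(I)=0$ add no weight to any chain, so we omit them and assume $L_T^\star>0$. Let $P_k(I)$ be the fraction of $L(I)$ incurred while $c_t$ is in block $k$.

Draw a round $t$ with probability $\ell_{t,c_t}/L_T^\star$, and let $I_j$ be the depth-$j$ interval containing it. Then $P(I_0),\dots,P(I_J)$ is a martingale of probability vectors. Its increments are orthogonal, so
$$\sum_{j<J}\mathbb E\|P(I_{j+1})-P(I_j)\|_2^2\le\mathbb E\|P(I_J)\|_2^2\le1 .$$
Since $J=b^2$, some $j<J$ has $\mathbb E\|P(I_{j+1})-P(I_j)\|_2\le1/b$. Equivalently,
$$\sum_{I\text{ of depth }j}\ \sum_{I'\text{ child of }I}L(I')\,\|P(I')-P(I)\|_2\le\frac{L_T^\star}b .\tag{3}$$

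For $I$ of depth $j$, let $y(I)$ equal $1+\lfloor bP_k(I)\rfloor$ on block $k$. This vector lies in $\mathcal Y$, and its value on block $k$ is at least $\max\{1,bP_k(I)\}$.

Fix a chain in $I$. There are at most $N-1$ children of $I$ within which it takes more than one value of $c_t$. Each of these contributes at most $|I|/Q$. In any other child $I'$ that it meets, the chain uses a single expert, say in block $k$. Its contribution there is at most
$$\frac{L(I')P_k(I')}{\max\{1,bP_k(I)\}}\le L(I')\Big(\frac1b+\|P(I')-P(I)\|_2\Big).$$
Sum over $I'$ and $I$, and apply (3). ∎

### A.4 Merging random rankings

The first union bound below is the Occam argument of Blumer et al. (1987).

**Lemma 4 (Merging).** *Let $r\ge1$ be an integer, let $0<\varepsilon<1$, and let $m\ge6N^22^{N/r}/\varepsilon^3$. For every $\mu$, some mixture $q$ of $m$ rankings satisfies $q\le r\frac{1+\varepsilon}{1-\varepsilon}\mu$.*

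*Proof.* Put $\delta=\varepsilon2^{-N/r}/N$, and call a pair $(i,E)$ *light* if $\mu(i\mid E)<\delta$. Draw $\sigma_1,\dots,\sigma_r$ independently from $\mu$. For a fixed nonempty $R$, the probability that all pairs $(\sigma_s(R),R)$ are light is at most $(N\delta)^r\le\varepsilon2^{-N}$. So with probability at least $1-\varepsilon$, this happens for no $R$.

On that event, build a ranking $\pi$ from the top. When $R$ is the set of unplaced experts, append $\sigma_s(R)$ for the first $s$ whose pair is not light.

If $\pi(E)=i$, then $E\subseteq R$ at the step that placed $i$. Hence $\sigma_s(E)=i$ for some $s$, and $\mu(i\mid E)\ge\mu(i\mid R)\ge\delta$. The conditional law $\nu$ of $\pi$ therefore vanishes on light pairs and satisfies $\nu\le r\mu/(1-\varepsilon)$.

Let $q$ be the empirical mixture of $m$ independent draws from $\nu$. It also vanishes on light pairs. For any other pair, $u=r\mu(i\mid E)/(1-\varepsilon)$ is at least $\delta$ and bounds the mean of $q(i\mid E)$. Chernoff's inequality gives
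$$\Pr[q(i\mid E)>(1+\varepsilon)u]\le e^{-\varepsilon^2m\delta/3}\le e^{-2N}.$$
There are $N2^{N-1}<e^{2N}$ pairs, so some outcome satisfies all the required bounds. ∎

### A.5 Proof of Theorem 2

**(a)** In each round the algorithm mixes $J|\mathcal Y|=b^2\binom{2b}b\le8^b$ rankings. Every $y\in\mathcal Y$ has $\sum_iy_i\le N+b\lceil N/b\rceil\le3N$.

Take the depth given by Lemma 3. Its intervals have length at least $Q$, so there are at most $T'/Q$ of them. By Lemmas 2 and 3, the copies $\mathrm{Level}(y(I))$ have total loss at most
$$\frac{6N}bL_T^\star+\frac{6N^2T'}Q .$$
Since $|\mathcal Y|\le4^b$, Hedge adds at most $\sqrt{b|I|}\le|I|\sqrt{b/Q}$ on each interval. The outer Hedge adds at most $\sqrt{T'\ln b}$. Thus
$$\widehat L_T\le\frac{6N}bL_T^\star+\frac{6N^2T'}Q+T'\sqrt{\frac bQ}+\sqrt{T'\ln b}.$$
The claim follows from $T'=O_b(T)$ and $Q\ge T^{1/b^2}$.

**(b)** Choice rules lie in an affine space of dimension less than $N2^{N-1}$. By Carathéodory's theorem, the rule of every $\mu$ is a mixture of at most $N2^{N-1}$ rankings. Lemma 1 then gives ratio $1$ for $m\ge N2^{N-1}$.

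For smaller $m$, put $b=\lfloor\log_8m\rfloor$. Then $b\le N$ and $\log_2(2m)<3b+4$. If $b\le6$, Lemma 2 with $y=(1,\dots,1)$ gives ratio $N\le22N/\log_2(2m)$. If $b\ge7$, part (a) gives ratio $6N/b\le22N/(3b+4)$.

**(c)** Apply Lemmas 4 and 1 with $\varepsilon=1/N$ and
$$r=\Big\lceil\frac N{\log_2(m/(6N^5))}\Big\rceil=(\ln2+o(1))\frac N{\ln m}.\qquad∎$$

## Appendix B: Full Proof of Theorem 3

**One model.** Let $\mu$ be uniform on the $N-1$ rankings $(k+1,\dots,N,1,\dots,k)$ with $1\le k<N$. Then
$$\mu(1\mid\{1,N\})=0,\qquad\mu(k+1\mid\{k,k+1\})=\frac1{N-1}.$$
Suppose $q\in\mathcal M_1$ satisfies $q\le\alpha\mu$, and write $q$ as a limit of PL rules. The first identity forces $w_N/w_1\to\infty$. Along a subsequence, $w_{k+1}/w_k\to\infty$ for some fixed $k$. Hence
$$1=q(k+1\mid\{k,k+1\})\le\frac{\alpha}{N-1}.$$
Lemma 1 now proves (a).

**Construction (a random set above a cycle).** Fix integers $g\ge2$ and $1\le k\le d\le n$, where $n=N-g-1$. Split the experts into a set $X$ of size $n$, a cycle $\mathbb Z_g$, and a sentinel $z$.

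Draw a uniform $k$-subset $A\subseteq X$ and an independent uniform $s\in\mathbb Z_g$. Let $\mu$ be the law of the ranking
$$A,\quad s,s+1,\dots,s-1,\quad z,\quad X\setminus A,$$
where $A$ and $X\setminus A$ are listed in a fixed order. For $j\in\mathbb Z_g$, $x\in X$ and $D\subseteq X$,
$$\mu(z\mid\{z,j\})=0,\qquad\mu(x\mid\{x,z\})=\frac kn,\tag{4}$$
$$\mu\big(j\mid\{j-1,j\}\cup(X\setminus D)\big)=\frac1g\cdot\frac{\binom{|D|}k}{\binom nk}.\tag{5}$$
Indeed, $j$ wins in (5) exactly when $s=j$ and $A\subseteq D$. This binomial ratio is the usual count for covering small sets by larger ones, as in Esmer et al. (2022).

**Lemma 5 (Number of components).** *Suppose a mixture $q$ of at most $m$ PL rules satisfies $q\le\alpha\mu+\gamma$, where $\gamma\ge0$. Then for every $\kappa\ge1$,*
$$1-\Big(1+\frac1\kappa\Big)\frac{\alpha k+N\gamma}{d+1}\ \le\ m\left(\frac{2\alpha}g\cdot\frac{\binom dk}{\binom nk}+2\kappa N\gamma\right).\tag{6}$$

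*Proof.* Write $q=\sum_a\lambda_ap_a$, where $p_a$ has weights $w^a$, and put
$$D_a=\{x\in X:w^a_x\ge\kappa w^a_z\}.$$
For $x\in D_a$ we have $p_a(x\mid\{x,z\})\ge\kappa/(\kappa+1)$. Summing over $x$ and using (4) gives
$$\sum_a\lambda_a|D_a|\le(1+1/\kappa)(\alpha k+N\gamma).$$
By Markov's inequality, the components with $|D_a|\le d$ have total weight at least the left side of (6).

Fix such a component. Let $j$ have the largest weight in $\mathbb Z_g$, and put
$$\rho=w^a_z/w^a_j,\qquad E=\{j-1,j\}\cup(X\setminus D_a).$$
By (4), $\lambda_a\rho/(1+\rho)\le q(z\mid\{z,j\})\le\gamma$. Also,
$$p_a(j\mid E)\ge\frac1{2+n\kappa\rho}\ge\frac12-\frac{n\kappa\rho}{1+\rho}.$$
Multiplying by $\lambda_a$ and using (5), we obtain
$$\frac{\lambda_a}2\le q(j\mid E)+n\kappa\gamma\le\frac\alpha g\cdot\frac{\binom dk}{\binom nk}+\kappa N\gamma .$$
Summing over at most $m$ such components proves (6). ∎

**The general bound.** Let $\alpha=N/(12\log_2(2m))\ge1$, and choose
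$$k=\lfloor\log_2(2m)\rfloor,\quad g=\lceil6\alpha\rceil,\quad d=\lfloor2\alpha k\rfloor,\quad\kappa=5,\quad\gamma=\frac1{200Nm}.$$
Then $d\ge k\ge1$ and $n\ge12\alpha k-6\alpha-2\ge4\alpha k\ge2d$. Consequently,
$$\binom dk\Big/\binom nk\le(d/n)^k\le2^{-k}<1/m .$$
The right side of (6) is at most $1/3+1/20<0.39$. The left side is at least $1-\frac65\cdot\frac{1.005}2=0.397$, so (6) fails.

Thus every mixture of $m$ PL rules exceeds $\alpha\mu$ by more than $\gamma$ in some coordinate. By continuity, every member of $\mathcal M_m$ exceeds it by at least $\gamma$. Lemma 1(ii) proves (b).

**The remaining bounds.** Now let $\alpha=\alpha(N,m)$, $g=2$ and $n=N-3$. By Corollary 1 and Lemma 1, some $q\in\mathcal M_m$ satisfies $q\le\alpha\mu$. So (6) holds for every $\gamma>0$ and $\kappa\ge1$. Letting $\gamma\to0$ and then $\kappa\to\infty$ gives
$$m\ge\frac1\alpha\Big(1-\frac{\alpha k}{d+1}\Big)\frac{\binom nk}{\binom dk}\qquad(1\le k\le d\le n).\tag{7}$$

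Part (c) is trivial for $N\le4$. For $N\ge5$ and $\alpha=1$, take $d=k=\lfloor n/2\rfloor$ in (7). Then
$$m\ge\frac1{k+1}\binom nk\ge\frac{2^{N-3}}{N^2}.$$

For (d), Theorem 2(b) gives $\alpha=o(N)$. Take $k=\lfloor n/(e\alpha)\rfloor-1$ and $d=\lceil\alpha k\rceil$. For large $N$ we have $1\le k\le d\le n/e$, and each of the first two factors in (7) is at least $1/N$. Hence $m\ge e^k/N^2$, and so
$$\frac{N-3}{e\alpha}\le\ln m+2\ln N+2=(1+o(1))\ln m .$$
Rearranging proves (d). ∎
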